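\documentclass[10pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Note on Grouping Effect and Spectral Gap of\\ Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse subspace clustering regresses each data point on the others with a Lasso or Elastic Net penalty, and then reads the number of subspaces and the labels from the spectrum of the resulting graph.
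Guarantees for these spectral steps have been an open problem.
We prove that, for subspaces of large dimension, the graph is close in operator norm to a version averaged over the true clusters.
Consequently, given enough points per dimension, the largest eigengap identifies the number of subspaces and spectral clustering labels almost all points correctly, for noise of any fixed size and any affinity bounded away from one.
\end{abstract}

\section{Introduction}

Subspace clustering is the task of partitioning points that lie near a union of unknown linear subspaces.
Sparse subspace clustering (SSC) expresses each point as a sparse combination of the others and applies spectral clustering to the graph of coefficients \citep{ev13}.
The coefficients are computed by basis pursuit for noiseless data \citep{sc12} and by the Lasso for noisy data \citep{sec14,wx16}.
These works give conditions under which there is no \emph{false discovery}, that is, no edge between different subspaces.

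The absence of false discoveries does not make the output correct, because the graph may be poorly connected inside a subspace.
\cite{nh11} constructed disconnected examples in dimension four.
\cite{ylrv16} use the Elastic Net to promote connectivity, since its grouping effect gives similar coefficients to highly correlated predictors \citep{zh05}.
Random points in high dimension, however, are nearly orthogonal, so this pairwise effect does not apply to them.
\cite{wws16} obtain exact clustering by adding a merging step that takes the number of subspaces and their dimension as inputs.
There are also guarantees for other graphs, built by thresholding inner products or by greedy search \citep{hb15,pcs14,lg21}.

Suppose that we observe $Y=(y_1,\ldots,y_N)\in\R^{n\times N}$.
The set $[N]=\{1,\ldots,N\}$ is partitioned into unknown clusters $\cC_1,\ldots,\cC_L$, and $k(j)$ is the cluster of $j$.
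We write $\|\cdot\|$ for the Euclidean and operator norms.
The loss function for the $i$th point is
\begin{align*}
\cL_i(\beta):=\frac12\|y_i-Y\beta\|^2+\lambda_i\|\beta\|_1+\frac{\gamma}{2}\|\beta\|^2,
\qquad \beta\in\R^N,\quad \beta_i=0,
\end{align*}
where $\lambda_i>0$ may depend on the data and $\gamma\in[0,1]$ is fixed.
The case $\gamma=0$ is the Lasso.
Let $B=(b_1,\ldots,b_N)$ have the fitted vectors as columns, and let $|B|$ be its entrywise absolute value.
We define
\begin{align*}
W:=|B|+|B|^\top,\qquad D:=\operatorname{diag}(W\one),\qquad A:=D^{-1/2}WD^{-1/2},
\end{align*}
and denote the eigenvalues of $A$ by $1=\mu_1\ge\cdots\ge\mu_N$.
Algorithm 1 of \cite{sc12} and Algorithm 1 of \cite{sec14} estimate the number of subspaces by the largest eigengap,
\begin{align*}
\hat L:=\operatorname*{argmax}_{1\le l<N}\,(\mu_l-\mu_{l+1}),
\end{align*}
and then apply spectral clustering.
We use the version of \cite{njw02}: form the matrix of the top $\hat L$ eigenvectors of $A$, scale its non-zero rows to unit length, and cluster the rows by $k$-means with $\hat L$ centers.

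\cite{sec14} analyze the regression step for small noise and affinities of order $1/\log N$, and they state that they give no guarantee for the spectral clustering step.
To our knowledge, the spectral steps have remained without a guarantee.
Connectivity would not be enough to supply one, since $\hat L$ depends on the entire spectrum.
In this study, we prove a grouping effect that acts on whole clusters and needs neither correlated points nor an $\ell_2$ penalty.
We then use it to locate the spectrum of $A$ and to justify both spectral steps in high dimension, even when false discoveries occur.

\section{Grouping Effect}

Let $d$ be a large dimension parameter and put $K:=d^{1/200}$.
We work under the following conditions.

\begin{assumption}[Data model]
\label{ast:data}
We have $\log N\le K$ and $|\cC_k|\ge N/K$ for all $k$.
The points are independent and follow one of two models.
\begin{itemize}
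\item[i.] (Gaussian mixture) $y_j\sim\mathcal N(0,\Sigma_{k(j)})$, where $\operatorname{tr}\Sigma_k=1$ and $\|\Sigma_k\|\le1/d$.
\item[ii.] (Semi-random model) $y_j=(x_j+z_j)/\sqrt{1+\sigma^2}$, where $x_j$ is uniform on the unit sphere of a subspace $\mathcal S_{k(j)}$ of dimension $d_{k(j)}\ge d$, the noise $z_j\sim\mathcal N(0,\sigma^2I/n)$ is independent of $x_j$, and $\sigma\ge0$.
\end{itemize}
\end{assumption}

\begin{assumption}[Accurate and non-degenerate coefficients]
\label{ast:coef}
The matrix $B$ has zero diagonal, and there are $\lambda_i\in[K^{-17}d^{-1/2},Kd^{-1/2}]$ such that, for all $i,j$,
\begin{align*}
\text{(a) }\ \cL_i(b_i)\le(1+K^{-16})\min\cL_i,\qquad
\text{(b) }\ \lambda_i\|b_i\|_1\ge\cL_i(b_i)/K,\qquad
\text{(c) }\ \|b_i\|_1\le K\|b_j\|_1 .
\end{align*}
\end{assumption}

Condition (a) allows inexact solvers.
Conditions (b) and (c) exclude nearly empty columns, and we verify them for each result in Section \ref{sec:gap}.
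Let $\Pi\in\R^{N\times N}$ be the projection that replaces each entry of a vector by its average over the cluster of that entry.
Let $\one_S$ be the indicator vector of $S\subseteq[N]$.

\begin{theorem}
\label{thm:group}
Suppose that Assumption \ref{ast:data} holds and that $d$ exceeds a universal constant.
With probability at least $1-e^{-K}$, every $B$ satisfying Assumption \ref{ast:coef} obeys
\begin{align}
\label{eq:mix}
\#\left\{i:\ \bigl|\ip{\one_S-\Pi\one_S}{|b_i|}\bigr|>K^{-5}\|b_i\|_1\right\}\le2K^{-5}|S|
\qquad\text{for all }S\subseteq[N],
\end{align}
and
\begin{align}
\label{eq:op}
\left\|D^{-1/2}\left(|B|-\Pi|B|\right)D^{-1/2}\right\|\le\frac1K .
\end{align}
\end{theorem}

Thus, although the rows of $|B|$ may be very sparse, the rows in one cluster can be replaced by their average with little effect on the spectrum.
No separation between clusters is assumed.
From \eqref{eq:op}, we have
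\begin{align}
\label{eq:form}
\left|f^\top Wf-2f^\top\Pi|B|f\right|\le\frac2K\,f^\top Df\qquad\text{for all }f\in\R^N .
\end{align}
The Courant--Fischer theorem, applied to the subspace $\{f:\Pi f=0\}$ of codimension $L$, gives the following.

\begin{corollary}
\label{cor:bulk}
On the event of Theorem \ref{thm:group}, if $N>L$, every $B$ satisfying Assumption \ref{ast:coef} gives $\mu_{L+1}\le2/K$ and $\mu_{N-L}\ge-2/K$.
\end{corollary}

\section{Spectral Gap and Clustering Error}
\label{sec:gap}

We next locate the remaining eigenvalues in the semi-random model.
Let $P_k$ be the orthogonal projection onto $\mathcal S_k$.
The affinity of \cite{sec14} is
$\operatorname{aff}(\mathcal S_k,\mathcal S_l):=\{\operatorname{tr}(P_kP_l)/\min(d_k,d_l)\}^{1/2}\in[0,1]$.
It equals one exactly when one subspace contains the other.
Let $\rho:=N/d$ and $\tau:=\sqrt{2\log\rho}$.

\begin{assumption}[Distinct subspaces with bounded noise]
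\label{ast:sub}
Assumption \ref{ast:data} holds with model ii, and $n\ge d\log^2N$.
For a constant $H\ge1$, we have $\sigma\le H$, $d_k\le Hd$, $|\cC_k|\ge N/H$, and
$\operatorname{aff}(\mathcal S_k,\mathcal S_l)\le1-1/H$ for $k\ne l$.
The vectors $b_i$ satisfy condition (a) of Assumption \ref{ast:coef} with
\begin{align*}
\frac{1}{H\sqrt d}\le\lambda_i\le\frac{\tau}{2(1+\sigma^2)\sqrt{d_{k(i)}}},
\end{align*}
and the $k$-means problem is solved within a factor $H$ of its optimal cost.
\end{assumption}

\begin{theorem}
\label{thm:main}
For every $H\ge1$ and $0<\eta\le1/(4H)$, there exist $d_0$ and $\rho_0$ with the following property.
If Assumption \ref{ast:sub} holds, $d\ge d_0$, and $\rho\ge\rho_0$, then, with probability at least $1-3/N$,
\begin{align*}
\mu_L\ge1-\eta,\qquad \frac2K\ge\mu_{L+1}\ge\cdots\ge\mu_N\ge-\frac18,\qquad\text{and hence}\qquad \hat L=L .
\end{align*}
On the same event, spectral clustering mislabels at most $\eta N$ points, up to a permutation of the labels.
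It mislabels no point if $B$ has no false discovery.
\end{theorem}

The theorem concerns the unmodified algorithm, which is not given $L$.
The affinity need not decay with $N$, the noise may be larger than the signal, and a constant number of points per dimension suffices.
The condition on $n$ has the same form as in \cite{sec14}.

The errors that remain in the presence of false discoveries can be removed with the same coefficients.
In one \emph{voting round}, all points are updated simultaneously, and point $i$ takes the label $l$ that maximizes the sum of $|B_{ji}|$ over the points $j$ currently labeled $l$.

\begin{proposition}
\label{prop:vote}
On the event of Theorem \ref{thm:main}, spectral clustering followed by $\lceil50\log N/\log d\rceil$ voting rounds recovers the partition exactly.
\end{proposition}

Finally, we consider the original noiseless SSC, in which $b_i$ minimizes $\|\beta\|_1$ subject to $Y\beta=y_i$ and $\beta_i=0$.
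Here the dimensions and the cluster sizes need not be comparable.

\begin{proposition}
\label{prop:bp}
Let the points be independent and uniform on the unit spheres of subspaces of dimensions $d_k\ge d$, where $d$ exceeds a universal constant and $2d_k+1\le|\cC_k|\le\exp(d_k^{1/200})$.
With probability at least $1-2\sum_k\exp(-d_k^{1/200})$, the following implication holds.
If noiseless SSC has no false discovery, then
\begin{align*}
\mu_1=\cdots=\mu_L=1,\qquad \max_{l>L}|\mu_l|\le3/K,\qquad \hat L=L,
\end{align*}
and spectral clustering recovers the partition exactly.
\end{proposition}

In this range, any sufficient condition for the absence of false discoveries, such as Theorem 2.8 of \cite{sc12}, therefore becomes a guarantee for the complete algorithm.

\begin{remark}
The results cover every polynomial growth of $N$ as $d\to\infty$.
The exponent $1/200$ is not optimized, and the constants are too large for numerical use.
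We make no claim for fixed $d$.
\end{remark}

\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{section}{0}
\section{Proof of Theorem \ref{thm:group}}

If many columns of $B$ favored a set $S$, then lowering the $\ell_1$ penalty on $S$, and raising it on the rest of each cluster, would reduce their losses to first order.
We show that no such reweighting helps a new point (Lemmas \ref{lem:random} and \ref{lem:worst}), and that few data points do better than a new point (Lemma \ref{lem:few}).
A small additional $\ell_2$ penalty provides the stability needed in both steps.

Here $c,C$ are positive universal constants, $K$ is large, and
\begin{align*}
d=K^{200},\qquad \epsilon:=K^{-5},\qquad s:=K^{-9},\qquad u:=K^{-35},\qquad \bar\gamma:=\gamma+K^{-71}.
\end{align*}
We use two facts about a standard Gaussian vector $g$.
First, a $1$-Lipschitz function $F$ satisfies $\operatorname{Var}F(g)\le1$ and $P(|F(g)-\E F(g)|>t)\le2e^{-t^2/2}$.
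Second, any random vector $\tilde g$ can be coupled with $g$ so that $\E\|\tilde g-g\|^2$ is at most twice the Kullback--Leibler divergence of the law of $\tilde g$ from that of $g$ \citep{t96}.

We begin with a restricted eigenvalue inequality of the type in \cite{rwy10}.

\begin{lemma}
\label{lem:re}
In model i, let $\ell=\log(2+N/d)\le 2K$.
With probability at least $1-Ce^{-2K}$, we have $1/2\le\|y_j\|^2\le3/2$ and $|\ip{y_i}{y_j}|\le4\sqrt{K/d}$ for all $i\ne j$, and
\begin{align*}
\tfrac12\|v\|-C\sqrt{\ell/d}\,\|v\|_1\le\|Yv\|\le2\|v\|+C\sqrt{\ell/d}\,\|v\|_1\qquad\text{for all }v\in\R^N.
\end{align*}
\end{lemma}
\begin{proof}
The first two claims follow from Gaussian concentration and a union bound.
For a fixed unit vector $v$, the vector $Yv$ is Gaussian, and its covariance has trace one and norm at most $1/d$.
Hence $\|Yv\|\in[0.9,1.1]$ except with probability $2e^{-cd}$.
By the net argument of \cite{bddw08}, except with probability $e^{-cd}$ we have $\|v\|/2\le\|Yv\|\le2\|v\|$ for all $v$ with at most $q=\lfloor c'd/\ell\rfloor$ non-zero entries, where $c'$ is a small constant.
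Split a general $v$ into blocks of $q$ entries in decreasing order of magnitude.
The norms of all blocks after the first sum to at most $\|v\|_1/\sqrt q$, and the triangle inequality gives the result.
\end{proof}

\begin{lemma}
\label{lem:reduce}
In either model, $Y$ can be coupled with a matrix $\bar Y$ from model i so that the following holds with probability at least $1-Ce^{-2K}$.
Let $\bar\cL_i$ be the loss with $(\bar Y,\bar\gamma)$ in place of $(Y,\gamma)$.
For all $i$ and all $\lambda_i$ in the range of Assumption \ref{ast:coef}, we have $|\cL_i(\beta)-\bar\cL_i(\beta)|\le u$ whenever one of these two values is at most $1$.
Moreover, both minima lie in $[cK^{-35/2},4/5]$.
\end{lemma}
\begin{proof}
In model i, take $\bar Y=Y$.
In model ii, take $\bar y_j=(\chi_jx_j+z_j)/\sqrt{1+\sigma^2}$ with independent $\chi_j>0$ such that $d_{k(j)}\chi_j^2$ is chi-square with $d_{k(j)}$ degrees of freedom.
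Both $\bar Y$ and the matrix with columns $\chi_jx_j$ follow model i, and we apply Lemma \ref{lem:re} to both.
Except with probability $e^{-2K}$, we have $\max_j|\chi_j^{-1}-1|\le CK/\sqrt d$.
Hence
\begin{align*}
\|(Y-\bar Y)v\|\le K^{-98}\bigl(\|v\|+\sqrt{K/d}\,\|v\|_1\bigr)\qquad\text{for all }v.
\end{align*}
Suppose that one of the losses of $\beta$ is at most $1$, and let $v=\one_{\{i\}}-\beta$.
Then $\|\beta\|_1\le K^{17}\sqrt d$ and $\min(\|Yv\|,\|\bar Yv\|)\le\sqrt2$.
The lower bound in Lemma \ref{lem:re} gives $\|v\|\le CK^{35/2}\le K^{18}$.
The losses therefore differ by at most $CK^{-80}+K^{-71}K^{36}/2\le u$.

For the minima, note that $\bar\cL_i(0)\le3/4$.
If $\|\beta\|_1\le\sqrt{d/K}/16$, then $\ip{\bar y_i}{\bar y_i-\bar Y\beta}\ge1/4$, so $\bar\cL_i(\beta)\ge c$.
Otherwise $\lambda_i\|\beta\|_1\ge K^{-35/2}/16$.
These bounds transfer to $\cL_i$ with an error of at most $u$.
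\end{proof}

In the rest of this appendix, we write $Y$ for $\bar Y$, while $\cL_i$ keeps its original meaning.
Let $\Lambda$ be the geometric grid with ratio $1+K^{-16}$ in $[K^{-17}d^{-1/2},Kd^{-1/2}]$ that starts at the left endpoint.
It has at most $K^{17}$ elements.
For $\lambda\in\Lambda$, $J\subseteq[N]$, and $\omega\in[1/2,3/2]^N$, define
\begin{align*}
R_\omega(\beta)&:=\lambda\sum_j\omega_j|\beta_j|+\frac{\bar\gamma}{2}\|\beta\|^2,\\
V_J(x,\omega)&:=\min_{\operatorname{supp}\beta\subseteq J}\left\{\tfrac12\|x-Y\beta\|^2+R_\omega(\beta)\right\},
\qquad M_J(\omega):=\E_xV_J(x,\omega),
\end{align*}
where $x\sim\mathcal N(0,\Sigma_k)$ is independent of $Y$.
We suppress $\lambda$ and $k$, and we take $k=k(i)$ when $M_J$ is compared with a value at $y_i$.
We omit $J=[N]$ and write $-i$ for $[N]\setminus\{i\}$.

Let $\beta(x)$ be the minimizer and $r(x)=x-Y\beta(x)$.
Both are odd in $x$.
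Comparison with $\beta=0$ gives
\begin{align}
\label{eq:apriori}
\max\left\{\|r(x)\|^2,\ \lambda\|\beta(x)\|_1,\ \bar\gamma\|\beta(x)\|^2\right\}\le2V_J(x,\omega)\le\|x\|^2 .
\end{align}
The optimality condition is $Y^\top r(x)\in\partial R_\omega(\beta(x))$ on the coordinates in $J$.
Subtracting the conditions at $x$ and $x'$ yields $\ip{r(x)-r(x')}{x-x'}\ge\|r(x)-r(x')\|^2$.
Thus $r$ is monotone and $1$-Lipschitz.
Since it is also odd, every fixed $e\in\R^n$ satisfies
\begin{align}
\label{eq:subg}
\E_x\ip{r(x)}{e}^2\le\|e\|^2/d,\qquad
P_x\left(|\ip{r(x)}{e}|>t\|e\|/\sqrt d\right)\le2e^{-t^2/2}.
\end{align}
The function $\sqrt{2V_J(\cdot,\omega)}$ is a minimum of $1$-Lipschitz functions.
Its mean is at most $1$ and its variance is at most $1/d$, so
\begin{align}
\label{eq:concx}
P_x\left(|V_J(x,\omega)-M_J(\omega)|>u\right)\le2e^{-du^2/8}=2e^{-K^{130}/8}.
\end{align}
Finally, let $r'$ be the optimal residual for another matrix $Y'$ and weights $\omega'$.
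Its optimality condition shows that, for every $\beta$,
\begin{align}
V(x,\omega';Y')&\le\ip{r'}{x-Y'\beta}-\tfrac12\|r'\|^2+R_{\omega'}(\beta)\nonumber\\
&\le\tfrac12\|x-Y\beta\|^2+R_{\omega'}(\beta)+\ip{r'}{(Y-Y')\beta}.
\label{eq:perturb}
\end{align}
By \eqref{eq:apriori} and \eqref{eq:perturb}, $M(\omega)$ is $\bar\gamma^{-1/2}$-Lipschitz in $Y$ for the Frobenius norm.

\begin{lemma}
\label{lem:loo}
With probability at least $1-Ce^{-2K}$, we have $|V_{-i}(y_i,\one)-M(\one)|\le2u$ for all $i$ and $\lambda\in\Lambda$.
\end{lemma}
\begin{proof}
Let $\beta(x)$ attain $V(x,\one)$.
By the optimality condition, $\bar\gamma|\beta_i(x)|\le|\ip{r(x)}{y_i}|$, and setting $\beta_i(x)$ to zero increases the objective by $(\|y_i\|^2+\bar\gamma)\beta_i(x)^2/2$.
On the event of Lemma \ref{lem:re}, \eqref{eq:subg} gives $0\le M_{-i}(\one)-M(\one)\le C/(\bar\gamma^2d)\le u$.
Since $y_i$ is independent of the other columns, \eqref{eq:concx} and a union bound finish the proof.
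\end{proof}

The next lemma treats random weights.
Its proof leaves out one predictor, a standard device in high-dimensional regression \citep{ebbly13}.

\begin{lemma}
\label{lem:random}
Fix $k$ and $\lambda\in\Lambda$.
Let $\xi$ be uniform on $\{-1,1\}^N$ and independent of $(x,Y)$, and let $v(t)=\E V(x,\one+t\xi)$.
Then $v(2s)\ge(1-CK^{-16})v(0)-u$.
\end{lemma}
\begin{proof}
Fix $t\in(0,2s]$ and $j$.
Condition on $x$ and on all columns and weights except the $j$th.
Let $r$ be the residual map without column $j$.
Let $p(y,w)$ be the optimal $j$th coefficient when this column is $y$ and its weight is $w$.
It is the unique solution of
\begin{align*}
\psi(p,y):=\ip{r(x-py)}{y}-\bar\gamma p\in\lambda w\,\partial|p| ,
\end{align*}
and $\psi$ is strictly decreasing in $p$.
Consequently, $p(y,w)$ is odd in $y$, vanishes if $|\ip{r(x)}{y}|\le\lambda w$, and satisfies $\bar\gamma|p(y,w)|\le|\ip{r(x)}{y}|$.
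We claim that
\begin{align}
\label{eq:shift}
\E_y|p(y,1-t)|\le(1+CtK^2)\,\E_y|p(y,1+t)|+\|x\|e^{-cK^2}.
\end{align}

Write $y=\Sigma^{1/2}g$ with $\Sigma=\Sigma_{k(j)}$, and $\Sigma^{1/2}r(x)=\nu e$ with $\|e\|=1$ and $0\le\nu\le\|x\|/\sqrt d$.
Then $\ip{r(x)}{y}=\nu a$ with $a=\ip{e}{g}\sim\mathcal N(0,1)$, and $|p(y,w)|\le\nu|a|/\bar\gamma\le\|x\||a|$.
The complement of $\mathcal E=\{|a|\le K/2,\ \|y\|\le2\}$ thus contributes at most $\|x\|e^{-cK^2}$ to the left side of \eqref{eq:shift}.
If $\nu\le\lambda/K$, the coefficient vanishes on $\mathcal E$, and the claim follows.

Otherwise, let $\Delta=3t\lambda/\nu\le3tK$ and $y'=\Sigma^{1/2}(g+\Delta e)$.
Then $\|y'-y\|\le\Delta/\sqrt d$ and $\ip{r(x)}{y'-y}=\nu\Delta=3t\lambda$.
Suppose that $\mathcal E$ holds and $p=p(y,1-t)>0$.
Since $r$ is $1$-Lipschitz,
\begin{align*}
\bigl|\ip{r(x-py')-r(x)}{y'}-\ip{r(x-py)-r(x)}{y}\bigr|
\le p\|y'-y\|(\|y\|+\|y'\|)\le\frac{5K\nu\Delta}{\bar\gamma\sqrt d}\le t\lambda .
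\end{align*}
Hence $\psi(p,y')\ge\psi(p,y)+2t\lambda=\lambda(1+t)$, which means that $p(y',1+t)\ge p$.
The density of $g+\Delta e$ relative to that of $g$ is $e^{\Delta a-\Delta^2/2}$, which is at most $e^{3tK^2}\le1+CtK^2$ where $a\le K$.
This bounds the contribution of the positive part of $p(y,1-t)$ on $\mathcal E$.
The negative part is handled by symmetry, and \eqref{eq:shift} follows.

Removing the conditioning, we obtain $\E[\xi_j|\beta_j|]\ge-CtK^2\E|\beta_j|-e^{-cK^2}$.
The minimizer is unique, so the envelope theorem gives $v'(t)=\lambda\sum_j\E[\xi_j|\beta_j|]$.
By \eqref{eq:apriori} and concavity of $V$ in $\omega$, we have $\lambda\E\|\beta\|_1\le2v(t)\le2v(0)$.
Therefore $v'(t)\ge-CtK^2v(0)-Ne^{-cK^2}$.
We integrate over $[0,2s]$ and use $s^2K^2=K^{-16}$ and $N\le e^K$.
\end{proof}

We now pass to weights chosen after seeing $Y$.
Let $\Phi:=\{\varphi\in[-1,1]^N:\Pi\varphi=0\}$.

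\begin{lemma}
\label{lem:worst}
With probability at least $1-e^{-2K}$, for all $k$ and $\lambda\in\Lambda$,
\begin{align*}
U:=\min_{\varphi\in\Phi}M(\one+s\varphi)\ge(1-CK^{-16})M(\one)-4u .
\end{align*}
\end{lemma}
\begin{proof}
Fix $k$ and $\lambda$.
Both $U$ and $M(\one)$ are $\bar\gamma^{-1/2}$-Lipschitz in $Y$, so both are within $u$ of their means except with probability $4e^{-d\bar\gamma u^2/2}\le4e^{-K^{59}/2}$.
Since $\E M(\one)=v(0)$, Lemma \ref{lem:random} and a union bound reduce the claim to $\E U\ge v(2s)-u$.

\emph{Step 1: sorting.}
By concavity, $U$ is attained at a vertex $\varphi$ of $\Phi$; take the first such vertex in a fixed order.
Let $\beta(x)$ be the corresponding minimizer and $w_j=\lambda\E_x|\beta_j(x)|$.
By \eqref{eq:apriori}, $\sum_jw_j\le1$.
Permute the indices inside each cluster so that $w_j$ is non-increasing there, and relabel $\varphi$, $\beta$, and $w$ accordingly.
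If $l(j)$ is the position of $j$ in its cluster, then $w_j\le1/l(j)$.
Write $y_j=\Sigma_{k(j)}^{1/2}g_j$ with independent standard Gaussian $g_j$, and let $\tilde g_j$ and $\tilde Y$ be the permuted vectors and matrix.

\emph{Step 2: coupling.}
List the $\tilde g_j$ in a fixed order of increasing $l(j)$.
The first $m$ of them form one of at most $N^m$ ordered selections of distinct $g_j$.
Their joint law therefore has density at most $N^m$, and divergence at most $mK$, relative to the standard Gaussian law.
We use the sequential coupling of \cite{m86} and \cite{t96}: at each step, couple the conditional law of $\tilde g_j$, given its predecessors, optimally with a standard Gaussian vector $g'_j$.
The $g'_j$ are independent, and the chain rule for the divergence gives
\begin{align*}
\sum_{j:\,l(j)\le l}\E\|\tilde g_j-g'_j\|^2\le2LlK\qquad\text{for every }l .
\end{align*}
Let $Y'$ have columns $\Sigma_{k(j)}^{1/2}g'_j$, so that it has the law of $Y$, and let $e_j=\tilde y_j-y'_j$.
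We apply the Cauchy--Schwarz inequality on each of the at most $2K$ ranges $2^h\le l(j)<2^{h+1}$.
Since $L\le K$, this yields
\begin{align}
\label{eq:cost}
\E\sum_j\frac{\|e_j\|}{l(j)}\le\frac{4K^{5/2}}{\sqrt d}.
\end{align}

\emph{Step 3: comparison.}
Let $\xi$ be uniform on $\{-1,1\}^N$ and independent of everything else, and let $\xi^\circ$ be its increasing rearrangement inside each cluster.
The columns of $Y'$ are exchangeable inside each cluster, so $\E M(\one+2s\xi^\circ;Y')=v(2s)$.
Let $r'(x)$ be the residual map of this problem.
By \eqref{eq:perturb},
\begin{align}
\label{eq:compare}
M(\one+2s\xi^\circ;Y')\le U+s\sum_j(2\xi^\circ_j-\varphi_j)w_j+\sum_j\E_x\bigl[|\beta_j(x)|\,|\ip{r'(x)}{e_j}|\bigr].
\end{align}

Consider a cluster of size $m$.
The first $l$ entries of $\varphi$ in it sum to at least $-\min(l,m-l)$.
The first $l$ entries of $2\E\xi^\circ$ sum to at most $-\min(l,m-l)$.
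Indeed, for $l\le m/2$, the sum of the $l$ smallest signs is at most the sum of the minima of $l$ disjoint pairs, each of mean $-1/2$.
For $l>m/2$, apply the same argument to the $m-l$ largest signs.
Both vectors have total sum zero and $w$ is non-increasing.
Summation by parts shows that the middle term of \eqref{eq:compare} has non-positive mean over $\xi$.

For the last term, split according to whether $|\ip{r'(x)}{e_j}|\le K\|e_j\|/\sqrt d$.
By \eqref{eq:apriori} and \eqref{eq:subg}, its $j$th summand is at most
\begin{align*}
\frac{\|e_j\|}{\sqrt d}\left(\frac{Kw_j}{\lambda}+\bar\gamma^{-1/2}e^{-cK^2}\right)\le2K^{18}\frac{\|e_j\|}{l(j)} .
\end{align*}
By \eqref{eq:cost}, the mean of the sum is at most $8K^{41/2}/\sqrt d\le u$.
Hence $v(2s)\le\E U+u$.
\end{proof}

For $S\subseteq[N]$, let $\varphi_S=\one_S-\Pi\one_S\in\Phi$.
We call $i$ \emph{exceptional} for $\omega$ if $V_{-i}(y_i,\omega)<M(\omega)-2u$ for some $\lambda\in\Lambda$.
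The next proof uses the fact that randomly dropping columns costs an $\ell_2$ penalty, which \cite{cly20} used to design a variant of SSC.

\begin{lemma}
\label{lem:few}
With probability at least $1-Ce^{-2K}$, for every non-empty $S$ and each sign, fewer than $\epsilon|S|$ indices are exceptional for $\omega=\one\pm s\varphi_S$.
\end{lemma}
\begin{proof}
Suppose that the event of Lemma \ref{lem:re} holds and that $I$ is a set of $m=\lceil\epsilon|S|\rceil$ exceptional indices.
For each $i\in I$, fix a witnessing $\lambda$.
Let $J$ contain each element of $I$ independently with probability $\delta=K^{-107}$.

Fix $i\in I$, condition on $i\in J$, and let $\beta$ attain $V_{-i}(y_i,\omega)$.
Set the entries of $\beta$ on $J$ to zero and divide those on $I\setminus J$ by $1-\delta$.
This preserves the means of $\beta_j$ and $|\beta_j|$.
By \eqref{eq:apriori}, the expected objective increases by
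\begin{align*}
\frac{\delta}{2(1-\delta)}\sum_{j\in I}(\|y_j\|^2+\bar\gamma)\beta_j^2\le\frac{C\delta}{\bar\gamma}\le\frac u2 .
\end{align*}
By Markov's inequality, the non-negative difference $V_{J^c}(y_i,\omega)-V_{-i}(y_i,\omega)$ is at most $u$ with conditional probability at least $1/2$.
Also $M(\omega)\le M_{J^c}(\omega)$.
Hence there exist $J'\subseteq J\subseteq I$ with $|J'|\ge\delta m/2$ such that every $i\in J'$ satisfies
\begin{align}
\label{eq:test}
V_{J^c}(y_i,\omega)<M_{J^c}(\omega)-u\qquad\text{for some }\lambda\in\Lambda .
\end{align}

Now fix $S$, the sign, $J$, and $J'$ in advance.
Given the columns outside $J$, the events \eqref{eq:test} for $i\in J'$ are independent.
By \eqref{eq:concx}, each has probability at most $e^{-K^{129}}$.
They all occur with probability at most $\exp(-K^{129}\delta\epsilon|S|/2)=\exp(-K^{17}|S|/2)$.
For $|S|=h$, there are at most $2N^h(3N)^m\le e^{4Kh}$ choices.
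Summing over $h\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:group}]
The events of the lemmas hold together with probability at least $1-e^{-K}$.
On their intersection, let $B$ satisfy Assumption \ref{ast:coef}.
Define $o_i=\|b_i\|_1$, $T_{ji}=|B_{ji}|/o_i$, and $q_i(S)=\sum_j(\varphi_S)_jT_{ji}$.

Fix $i$, round $\lambda_i$ down to $\lambda\in\Lambda$, and put $V_i=V_{-i}(y_i,\one)$.
Rounding changes $\bar\cL_i$ by a factor of at most $1+K^{-16}$.
By Lemma \ref{lem:reduce}, $V_i\ge K^{-19}$, so $u\le K^{-16}V_i$.
The same lemma and conditions (a) and (b) show that $b_i$ has objective at most $(1+CK^{-16})V_i$ in the problem defining $V_i$, and that $\lambda o_i\ge V_i/(2K)$.
If $|q_i(S)|>\epsilon$, then one of the weights $\omega=\one\pm s\varphi_S$ satisfies
\begin{align*}
V_{-i}(y_i,\omega)\le(1+CK^{-16})V_i-s\epsilon\lambda o_i\le\left(1+CK^{-16}-\tfrac12K^{-15}\right)V_i .
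\end{align*}
On the other hand, Lemmas \ref{lem:loo} and \ref{lem:worst} give $M(\omega)\ge(1-CK^{-16})V_i$.
The difference is at least $K^{-15}V_i/4>2u$, so $i$ is exceptional.
Lemma \ref{lem:few} now gives \eqref{eq:mix}.

We deduce \eqref{eq:op} by a level set argument, related to the converse of the expander mixing lemma \citep{bl06}.
Let $f\ge0$ and $S_t=\{j:f_j>t\}$.
Then
\begin{align*}
\bigl((T-\Pi T)^\top f\bigr)_i=\int_0^\infty q_i(S_t)\,dt,\qquad
|q_i(S)|\le\min\Bigl\{1,\sum_{j\in S}(T+\Pi T)_{ji}\Bigr\}.
\end{align*}
Any function $h\ge0$ on $[0,\infty)$ satisfies $(\int h)^2\le2\sup h\cdot\int t\,h(t)\,dt$.
Applying this separately to the parts where $|q_i(S_t)|\le\epsilon$ and $|q_i(S_t)|>\epsilon$, we obtain
\begin{align*}
\bigl((T-\Pi T)^\top f\bigr)_i^2\le2\epsilon\sum_j(T+\Pi T)_{ji}f_j^2+4\int_0^\infty t\,\one\{|q_i(S_t)|>\epsilon\}\,dt .
\end{align*}
Multiply by $o_i$ and sum over $i$.
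We have $o_j\le D_{jj}$, and condition (c) gives $\max_io_i\le KD_{jj}$.
The $j$th row sum of $|B|$ is at most $D_{jj}$, and that of $\Pi|B|$ is at most $N\max_io_i/|\cC_{k(j)}|\le K^2D_{jj}$.
Together with \eqref{eq:mix}, this yields
\begin{align*}
\bigl\|D^{-1/2}(|B|-\Pi|B|)^\top f\bigr\|^2\le\sum_io_i\bigl((T-\Pi T)^\top f\bigr)_i^2\le\left\{2\epsilon(1+K^2)+4\epsilon K\right\}f^\top Df .
\end{align*}
Splitting a general $f$ into its positive and negative parts loses a factor of two.
Since $C\epsilon K^2\le K^{-2}$, we obtain \eqref{eq:op}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In this appendix, constants may depend on $H$.
Let $p_k=\sqrt{d_k}/\tau$.
We first show that most of the weight of each column stays in its own cluster.

\begin{lemma}
\label{lem:mass}
Fix $\zeta\in(0,1)$, and let Assumption \ref{ast:sub} hold with $d$ and $\rho$ sufficiently large in terms of $H$ and $\zeta$.
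With probability at least $1-3/N$, the event in the proof of Theorem \ref{thm:group} holds and, for all $k$ and $i\in\cC_k$,
\begin{align*}
0.49\,p_k\le\sum_{j\in\cC_k}|B_{ji}|\le1.01\,p_k,\qquad\sum_{j\notin\cC_k}|B_{ji}|\le\zeta p_k .
\end{align*}
\end{lemma}
\begin{proof}
Fix a small $h\in(0,1/10)$, and let $o(\cdot)$ refer to $\min(d,\rho)\to\infty$.
Note that $\tau\le\sqrt{2K}$.
By Lemma \ref{lem:reduce}, $b_i$ minimizes $\bar\cL_i$ up to $2K^{-16}$.
In particular, $\|b_i\|_1\le H\sqrt d$, and Lemma \ref{lem:re} gives $\|b_i\|\le C\tau$.

We multiply $\bar\cL_i$ by $1+\sigma^2$ and, in this proof only, write $y_j=x_j+z_j$ with $x_j\sim\mathcal N(0,P_{k(j)}/d_{k(j)})$.
Fix $i\in\cC_k$ and put $x=x_i$ and $z=z_i$.
The $\ell_1$ penalty is now $t\|\beta\|_1/p_k$, where $t=(1+\sigma^2)\lambda_ip_k\in[1/(H\tau),1/2]$.
Conditioning on $y_j$ shows that, outside an additional event of probability $1/N$, all $i\neq j$ satisfy $|\ip{z_i}{y_j}|\le C\sqrt{\log N/n}=o(\lambda_i)$.
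Thus, up to a term independent of $\beta$, the loss equals
\begin{align}
\label{eq:loss}
\tfrac12\|x-Y\beta\|^2+(1+o(1))\,t\|\beta\|_1/p_k+\tfrac12(1+\sigma^2)\bar\gamma\|\beta\|^2,
\end{align}
uniformly in $\beta$.
Each further event below fails with probability at most $Ce^{-K^2/2}$.
Since $N\le e^K$, the total failure probability over all $i$ is at most $3/N$.

Gaussian concentration gives $\|x\|=1+o(1)$ and $\|P_lx\|^2\le\operatorname{tr}(P_kP_l)/d_k+o(1)$ for all $l$.
Let $\alpha=1-1/(2H)$.
Given such an $x$, the variables $a_j=\sqrt{d_k}\ip{x}{y_j}$, $j\ne i$, are independent centered Gaussians.
Their variance is $1+o(1)$ for $j\in\cC_k$ and at most $\alpha^2$ otherwise.

\emph{Upper bound on the loss.}
Let $J=\{j\in\cC_k\setminus\{i\}:|a_j|>(1-h)\tau\}$.
Its expected size is $d\rho^{2h-h^2+o(1)}$, so the Chernoff bound gives $|J|\ge d\rho^h$.
Let $\beta^\circ$ be proportional to $\operatorname{sgn}(a_j)$ on $J$ and zero elsewhere, scaled so that $\ip{x}{Y\beta^\circ}=(1-t)\|x\|^2$.
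Then
\begin{align*}
\|\beta^\circ\|_1\le\frac{(1-t)\|x\|^2p_k}{1-h},\qquad\|\beta^\circ\|^2=\frac{\|\beta^\circ\|_1^2}{|J|}\le C\rho^{-h}=o(t).
\end{align*}
For $j\in\cC_k$, the vector $x$ is an eigenvector of the covariance of $y_j$, so the component of $y_j$ orthogonal to $x$ is independent of $a_j$.
By Gaussian concentration, the component of $Y\beta^\circ$ orthogonal to $x$ has squared norm at most $C\|\beta^\circ\|^2=o(t)$.
Let $m=\|b_i\|_1/p_k$.
Comparing $b_i$ with $\beta^\circ$ in \eqref{eq:loss}, we obtain
\begin{align}
\label{eq:upper}
\tfrac12\|x-Yb_i\|^2+(1-o(1))\,tm\le t\left(1-t/2+2h\right).
\end{align}
In particular, $m\le1+3h$.

\emph{Lower bound on the loss.}
Let $\alpha_j=1$ for $j\in\cC_k$ and $\alpha_j=\alpha$ otherwise.
The vector with entries $(|a_j|-\alpha_j(1+h)\tau)_+$ has expected squared norm at most $CN\rho^{-1-2h}=Cd\rho^{-2h}$.
By Gaussian concentration, its norm is at most $C\sqrt d\,\rho^{-h}+CK=o(\sqrt d/\tau)$.
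Let $m'=\sum_{j\notin\cC_k}|B_{ji}|/p_k$.
Since $\|b_i\|\le C\tau$, we have
\begin{align*}
\ip{x}{Yb_i}\le(1+h)\{m-(1-\alpha)m'\}+o(1).
\end{align*}
With $q=1-\ip{x}{Yb_i}/\|x\|^2$, this gives $m\ge1-q+(1-\alpha)m'-3h$.
We also have $\|x-Yb_i\|^2\ge q^2\|x\|^2$, and so $q^2\le Ct$.
Substituting these bounds into \eqref{eq:upper} yields
\begin{align*}
\tfrac12(q-t)^2+t(1-\alpha)m'\le6ht .
\end{align*}
Therefore $m'\le12Hh$ and $q\le1/2+\sqrt{6h}$, so that $m\ge1/2-\sqrt{6h}-3h$.
Taking $h$ small in terms of $H$ and $\zeta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:mass}, with $\zeta$ small in terms of $H$ and $\eta$.
Conditions (b) and (c) hold, because $\lambda_i\|b_i\|_1\ge0.49/(H\tau)\ge1/K$, $\cL_i(b_i)\le1$, and the $p_k$ are comparable.
Thus Theorem \ref{thm:group} applies, and $\mu_{L+1}\le2/K$.
Note that $D_{ii}\ge0.49\,p_{k(i)}$.

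If $f$ is constant on each cluster, then
\begin{align}
\label{eq:top}
f^\top(D-W)f=\sum_{i,j}|B_{ji}|(f_i-f_j)^2\le4N\zeta\max_kp_k\,\|f\|_\infty^2\le C\zeta f^\top Df .
\end{align}
These vectors form an $L$-dimensional space, so $\mu_L\ge1-C\zeta\ge1-\eta$.

For a general $f$, let $f^{(k)}$ be its restriction to $\cC_k$ and $\bar f_k$ its mean there.
The within-cluster weight of each column differs from $3p_k/4$ by at most $0.26\,p_k$.
Since $\max_k|\bar f_k|\,\|f\|_1\le\sqrt H\|f\|^2$, we have
\begin{align*}
f^\top\Pi|B|f
&\ge\sum_kp_k\left(\tfrac34|\cC_k|\bar f_k^2-0.26\sqrt{|\cC_k|}\,|\bar f_k|\,\|f^{(k)}\|\right)-C\zeta f^\top Df\\
&\ge-\left(\frac{0.26^2}{3\cdot0.49}+C\zeta\right)f^\top Df .
\end{align*}
By \eqref{eq:form}, $\mu_N\ge-0.1-C\zeta-2/K\ge-1/8$.
The gap $\mu_L-\mu_{L+1}$ exceeds $1/2$, and every other gap is at most $1/4$.
Hence $\hat L=L$.

The rest is a standard perturbation argument for spectral clustering; see, for example, \cite{lr15}.
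Let $Z$ be the matrix of the top $L$ eigenvectors, and let $F$ have the normalized vectors $D^{1/2}\one_{\cC_k}$ as columns.
Since $I-A\succeq\frac12(I-ZZ^\top)$, inequality \eqref{eq:top} gives $\|(I-ZZ^\top)F\|_{\mathrm F}^2\le C\zeta$.
After multiplying $Z$ on the right by an orthogonal matrix, which does not affect $k$-means, we have $\|Z-F\|_{\mathrm F}^2\le C\zeta$.
The $i$th row of $F$ is a positive multiple of the standard basis vector $e_{k(i)}\in\R^L$, with squared norm at least $c/N$.
The normalized rows $\hat z_i$ of $Z$ therefore satisfy $\sum_i\|\hat z_i-e_{k(i)}\|^2\le C\zeta N$.

Let $\hat c_i$ be the center assigned to $i$.
The approximation guarantee and the triangle inequality give $\sum_i\|\hat c_i-e_{k(i)}\|^2\le C\zeta N$.
Thus all but $C\zeta N\le\eta N$ indices satisfy $\|\hat c_i-e_{k(i)}\|<1/\sqrt2$, and every cluster contains such an index.
The $L$ open balls of this radius around the $e_k$ are disjoint, so each contains exactly one center.
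All these indices are therefore labeled correctly.
If there is no false discovery, the left side of \eqref{eq:top} is zero, and the same argument leaves no error.
\end{proof}

\section{Proof of Proposition \ref{prop:vote}}

\begin{proof}
Let $S$ be the set of mislabeled points before a round, and suppose that $|S|\le\eta N$.
Every entry of $\Pi\one_S$ is at most $H\eta\le1/4$.
By \eqref{eq:mix}, all but $2K^{-5}|S|$ columns place at most a fraction $1/4+K^{-5}$ of their weight on $S$.
By Lemma \ref{lem:mass}, every column places at most a fraction $\zeta/0.49$ outside its own cluster.
For small $\zeta$, the true label receives more than half of the weight of each of the former columns.
Each round therefore reduces the number of errors by a factor of at least $K^4=d^{1/50}$.
After the stated number of rounds, this number is less than one.
\end{proof}

\section{Proof of Proposition \ref{prop:bp}}

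\begin{proof}
Without false discoveries, $A$ is block diagonal and each $b_i$ solves basis pursuit inside its own cluster.
It is enough to treat one cluster, with $L=1$, $d=d_k$, and $N=|\cC_k|$, and with failure probability at most $2e^{-K}$.
We identify the subspace with $\R^d$ and work on the event in the proof of Theorem \ref{thm:group}.

The smallest singular value of a $d\times m$ standard Gaussian matrix, $m\ge d$, is at least $\sqrt m-\sqrt d-t$ except with probability $e^{-t^2/2}$ \citep{ds01}.
We apply this with $m=N-1\ge2d$ and $t=K$ to each matrix obtained from $\sqrt d\,\bar Y$ by deleting one column.
Since $\chi_j\le2$, the corresponding submatrices of $Y$ have smallest singular value at least $\sqrt{(N-1)/d}/8$, except with probability $e^{-K}$.
Every $v\in\R^d$ is then a combination of the $y_j$, $j\ne i$, whose coefficients have $\ell_1$ norm at most $8\sqrt d\|v\|$.

Take $\gamma=0$ and $\lambda_i=\lambda=K^{-17}d^{-1/2}$.
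For every $\beta$ with $\beta_i=0$, the optimality of $b_i$ gives
\begin{align*}
\cL_i(b_i)=\lambda\|b_i\|_1\le\lambda\|\beta\|_1+8K^{-17}\|y_i-Y\beta\|\le\cL_i(\beta)+32K^{-34}.
\end{align*}
Since $\min\cL_i\ge cK^{-35/2}$, conditions (a) and (b) hold.
By Lemmas \ref{lem:reduce} and \ref{lem:loo}, $\|b_i\|_1=(1+O(K^{-16}))p$ for all $i$, where $p=M(\one)/\lambda$.
Hence (c) holds, and Corollary \ref{cor:bulk} gives $\mu_2\le2/K$.
Moreover, if $\bar f$ is the mean of $f$, then
\begin{align*}
f^\top\Pi|B|f=\bar f\sum_i\|b_i\|_1f_i\ge pN\bar f^2-CK^{-16}p\|f\|^2\ge-CK^{-16}f^\top Df ,
\end{align*}
so \eqref{eq:form} gives $\mu_N\ge-3/K$.

Collecting the blocks gives the stated spectrum and $\hat L=L$.
The top eigenspace is spanned by the vectors $D^{1/2}\one_{\cC_k}$, so the normalized rows take one value on each cluster, and these values are orthonormal.
The optimal $k$-means cost is zero, and any constant-factor approximation returns the true partition.
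\end{proof}

\end{document}
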